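\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\x}{\boldsymbol{\xi}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\vv}{\boldsymbol{\upsilon}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\tol}{\mathit{tol}}
\newcommand{\Mmin}{M_{\min}}

\title{A Short Proof of the Sampling Cost Bound for\\ Multi-Iteration Stochastic Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

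\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Carlon, Espath, Holdorf, and Tempone: under relative $L^2$ control of the gradient error, \texttt{SGD-MICE} brings the squared gradient norm below $\tol$ with $\mathcal{O}(\tol^{-1})$ gradient evaluations on average. The proof uses no convergence rate. One comparison of a sum with an integral bounds both the sample sizes and the number of iterations. Convexity is not needed, and we obtain the original bound with the smoothness constant that multiplies the initial gap replaced by the smaller Polyak--{\L}ojasiewicz constant. We also show that, contrary to a claim in the original work, its sample sizes do not by themselves control the error, and that without this control the expected cost can be infinite. After one scalar in the sampling rule is replaced by a ratio of expectations, the error control can be proved, and the same argument gives an unconditional $\mathcal{O}(\tol^{-1})$ bound.

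\medskip
\noindent\textbf{AMS subject classifications:} 62L20 $\cdot$ 65K05 $\cdot$ 90C15 $\cdot$ 65C05
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how many sampled gradients are needed to minimize an expectation $F(\x)=\Exp{f(\x,\tht)}$ over a design vector $\x$. Carlon et al.\ \cite{mice} approach this problem with the \emph{Multi-Iteration stochastiC Estimator}, \texttt{MICE}. Like \texttt{SARAH}, by Nguyen et al.\ \cite{sarah}, it sums gradient differences along the optimization path. It distributes samples among these differences as in the multilevel Monte Carlo method of Giles \cite{giles}, aiming at a relative error condition of the kind used by Byrd et al.\ \cite{byrd}. The main result of \cite{mice}, its Corollary~5, bounds the expected cost of reaching $\norm{\nabla F}^2<\tol$ by an explicit quantity of order $\tol^{-1}$.

The proof in \cite{mice}, the only one we know, is built on a linear convergence rate. It establishes the rate for the optimality gap, transfers it to the gradient, and deduces a geometric tail for the stopping time. It then expands the cost into a double sum, bounds each term by the rate, and converts the resulting geometric series back into condition numbers. We replace this chain by one observation: the decrease of the gap in a step pays for the squared gradient at that step, so sums along the path are bounded by integrals over the values of the gap. The whole argument consists of Proposition~\ref{prp:sums} and Theorem~\ref{thm:main}. From \cite{mice} we keep the descent step, the elementary bounds on variances and sample sizes, and the use of Markov's inequality, all of which are derived below.

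The integral comparison is a classical device. It is the finite-length argument associated with the inequalities of {\L}ojasiewicz \cite{loj} and Polyak \cite{polyak}; see Bolte et al.\ \cite{bolte}. Gupta et al.\ \cite{gupta} use it to bound the path length of gradient descent, gaining the square root of the condition number over a geometric series, and our better constant has the same origin. Driggs et al.\ \cite{driggs} apply a finite-length argument in expectation to variance-reduced methods. Our bound on the number of iterations has the form familiar from drift analysis; see Doerr et al.\ \cite{doerr} and Lengler \cite{lengler}. What we add is that this one device gives both terms of the cost of \texttt{SGD-MICE}.

One hypothesis needs comment. The relative error condition, \eqref{eq:ec} below, is the standing hypothesis of \cite[\S3]{mice}, and Corollary~5 there inherits it through Proposition~1. Our Theorem~\ref{thm:main} has the same hypothesis. It is also asserted in \cite{mice} that the sample sizes enforce the condition. This assertion is false: we give a one-dimensional quadratic on which the condition fails and the expected cost is infinite. Hence no proof can drop the hypothesis for that sampling rule. For a slightly changed rule, Theorem~\ref{thm:avg} proves both the condition and the cost bound. Related failures are known for other methods. Fareed \& Lodhi \cite{fareed} exhibit a stalled inner loop of \texttt{SARAH}, and Jastrz\k{e}bski \cite{jast} shows that tests on the current sample cannot in general guarantee relative error control.

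\subsection{Optimization of expectations}\label{sec:problem}

Let $\tht$ have a distribution $\pi$ that does not depend on $\x\in\mathbb{R}^d$. We assume that $F$ is differentiable, that $\nabla F(\x)=\Exp{\nabla f(\x,\tht)}$, and that $F$ attains its minimum $F^*$ at a point $\x^*$. Gradients are taken with respect to $\x$. The starting point $\x_0$ may be random, and the quantities
\[
  \delta_0\coloneqq\Exp{F(\x_0)-F^*},
  \qquad
  V_*\coloneqq\Exp{\norm{\nabla f(\x^*,\tht)}^2}
\]
are assumed finite. Given estimates $\vv_k$ of the gradients $\g_k\coloneqq\nabla F(\x_k)$, we iterate
\begin{equation}\label{eq:sgd}
  \x_{k+1}=\x_k-\frac1L\,\vv_k,
\end{equation}
where $L$ is a Lipschitz constant of $\nabla F$. For $\tol>0$, the stopping time is
\[
  k^*\coloneqq\inf\{k\ge0:\norm{\g_k}^2<\tol\}.
\]

\subsection{Paper outline}

In \S\ref{sec:mice}, we recall the estimator and its sample sizes. In \S\ref{sec:analysis}, we prove the integral comparison (\S\ref{sec:conv}) and the cost bound (\S\ref{sec:cost}). In \S\ref{sec:error}, which is not needed for that proof, we give the counterexample (\S\ref{sec:example}) and the unconditional result (\S\ref{sec:avg}).

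\section{Multi-iteration stochastic optimizers}\label{sec:mice}

\subsection{Multi-iteration gradient estimator}

As in the cost analysis of \cite{mice}, every iterate stays in the index set, and variances and gradient norms are taken to be known exactly. Let $\tht_{\ell,\alpha}$, for $\ell\ge0$ and $\alpha\ge1$, be independent samples from $\pi$, independent of $\x_0$. Set
\[
  \Delta_0(\tht)\coloneqq\nabla f(\x_0,\tht),
  \qquad
  \Delta_\ell(\tht)\coloneqq\nabla f(\x_\ell,\tht)-\nabla f(\x_{\ell-1},\tht)\quad(\ell\ge1).
\]
One evaluation of $\Delta_\ell$ costs $c_\ell$ gradients, where $c_0=1$ and $c_\ell=2$ for $\ell\ge1$. Let $V_\ell$ be the trace of the covariance of $\Delta_\ell(\tht)$ for $\tht\sim\pi$, with the iterates held fixed.

\begin{dfn}[Add-only \texttt{SGD-MICE}]
Given sample sizes $M_{\ell,k}$, \texttt{SGD-MICE} is the iteration \eqref{eq:sgd} with
\begin{equation}\label{eq:mice}
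  \vv_k=\sum_{\ell=0}^k\frac1{M_{\ell,k}}\sum_{\alpha=1}^{M_{\ell,k}}\Delta_\ell(\tht_{\ell,\alpha}).
\end{equation}
\end{dfn}

\subsection{Sample sizes and gradient sampling cost}

Fix $\epsilon\in(0,1)$ and an integer $\Mmin\ge1$, and write
\[
  S_k\coloneqq\sum_{\ell=0}^k\sqrt{c_\ell V_\ell},
  \qquad
  S\coloneqq\sum_{\ell=0}^\infty\sqrt{c_\ell V_\ell}.
\]
Samples are never discarded, so the sample sizes take the form
\begin{equation}\label{eq:sizes}
  M_{\ell,k}=\max\Big\{\Mmin,\ \max_{\ell\le j\le k}\big\lceil\lambda_j\sqrt{V_\ell/c_\ell}\,\big\rceil\Big\}.
\end{equation}
The multiplier of \cite[\S2.3.1]{mice} is
\begin{equation}\label{eq:path}
  \lambda_k=\frac{S_k}{\epsilon^2\norm{\g_k}^2}.
\end{equation}
If the denominator of a multiplier vanishes, the iterate is stationary, and we set $\vv_j=0$ from then on.

Each sample is paid for once, so generating $\x_n$ costs $\Cost_{n-1}=\sum_{\ell<n}c_\ell M_{\ell,n-1}$ gradient evaluations. Since $\max\{\Mmin,\lceil t\rceil\}\le\Mmin+t$ for $t\ge0$,
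\begin{equation}\label{eq:cost}
  \Cost_{n-1}\le\Lambda S+2\Mmin\,n
  \qquad\text{whenever }0\le\lambda_k\le\Lambda\text{ for all }k<n.
\end{equation}

\section{\texttt{SGD-MICE} convergence and gradient sampling cost analysis}\label{sec:analysis}

The relative error condition of \cite[\S3]{mice} is
\begin{equation}\label{eq:ec}
  \Exp{\norm{\vv_k-\g_k}^2}\le\epsilon^2\,\Exp{\norm{\g_k}^2},\qquad k\ge0.
\end{equation}
The other assumptions are those of \cite[Corollary~5]{mice}, without convexity.

\begin{ass}[Smoothness]\label{as:smooth}
The gradient of $F$ is $L$-Lipschitz.
\end{ass}

\begin{ass}[Polyak--{\L}ojasiewicz]\label{as:pl}
For some $\mu\in(0,L]$ and all $\x$, we have $2\mu(F(\x)-F^*)\le\norm{\nabla F(\x)}^2$. This holds, in particular, when $F$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}[Gradient differences]\label{as:var}
For some $\sigma\ge0$ and all fixed $\x,\x'$,
\[
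  \Exp{\norm{\nabla f(\x,\tht)-\nabla f(\x',\tht)}^2}\le\sigma^2\norm{\nabla F(\x)-\nabla F(\x')}^2.
\]
\end{ass}

With $\kappa=L/\mu$ and $\log^+=\max\{0,\log\}$, define
\begin{equation}\label{eq:constants}
  K\coloneqq\frac{\kappa}{1-\epsilon^2},
  \qquad
  B\coloneqq8\sigma K\sqrt{\mu\delta_0}+\sqrt{V_*},
  \qquad
  N(\tol)\coloneqq K\Big(1+\log^+\frac{2\mu\delta_0}{\tol}\Big).
\end{equation}

\subsection{Optimization convergence analysis}\label{sec:conv}

\begin{prop}[Sums along the path of gradient-controlled \texttt{SGD}]\label{prp:sums}
Let Assumptions~\ref{as:smooth} and~\ref{as:pl} hold, and run \eqref{eq:sgd} with any estimates satisfying \eqref{eq:ec}. Then the numbers $G_k\coloneqq\mathbb{E}[\norm{\g_k}^2]$ satisfy
\begin{equation}\label{eq:sums}
  \sum_{k\ge0}\sqrt{G_k}\le2K\sqrt{2\mu\delta_0},
  \qquad
  \sum_{k\ge0}\min\Big\{1,\frac{G_k}{\tol}\Big\}\le N(\tol).
\end{equation}
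\end{prop}

\begin{proof}
Let $D_k\coloneqq2\mu\,\Exp{F(\x_k)-F^*}$, so that $0\le D_k\le G_k$ by Assumption~\ref{as:pl}. For any vector $\vv$, smoothness gives
\[
  F\Big(\x_k-\frac{\vv}{L}\Big)-F(\x_k)
  \le-\frac{\langle\g_k,\vv\rangle}{L}+\frac{\norm{\vv}^2}{2L}
  =\frac{\norm{\vv-\g_k}^2-\norm{\g_k}^2}{2L}.
\]
The choice $\vv=\g_k$ shows that $G_k$ is finite whenever $D_k$ is. The choice $\vv=\vv_k$ and \eqref{eq:ec} then show, inductively, that every $D_k$ is finite and that $G_k\le K(D_k-D_{k+1})$.

Let $\phi\ge0$ be nonincreasing on $(0,\infty)$. The interval $[D_{k+1},D_k]$ has length at least $G_k/K$ and lies to the left of $G_k$. Hence
\begin{equation}\label{eq:integral}
  \sum_{k:\,G_k>0}G_k\,\phi(G_k)
  \le K\sum_{k\ge0}\int_{D_{k+1}}^{D_k}\phi(s)\,ds
  \le K\int_0^{2\mu\delta_0}\phi(s)\,ds.
\end{equation}
Taking $\phi(s)=s^{-1/2}$ and $\phi(s)=1/\max\{s,\tol\}$ gives \eqref{eq:sums}.
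\end{proof}

\subsection{Gradient sampling cost analysis}\label{sec:cost}

\begin{thm}[Expected gradient sampling cost of \texttt{SGD-MICE}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:var} hold, and let \texttt{SGD-MICE} with sample sizes \eqref{eq:sizes}--\eqref{eq:path} satisfy \eqref{eq:ec}. Then $\Exp{k^*}\le N(\tol)$ and
\begin{equation}\label{eq:main}
  \Exp{\Cost_{k^*-1}}\le R(\tol)\coloneqq\frac{B^2}{\epsilon^2\,\tol}+2\Mmin\,N(\tol).
\end{equation}
\end{thm}

\begin{proof}
A variance is at most the second moment. Therefore Assumption~\ref{as:var}, applied to the pairs $(\x_0,\x^*)$ and $(\x_\ell,\x_{\ell-1})$, and the triangle inequality give
\begin{equation}\label{eq:var}
  \sqrt{V_0}\le\sigma\norm{\g_0}+\sqrt{V_*},
  \qquad
  \sqrt{V_\ell}\le\sigma\big(\norm{\g_\ell}+\norm{\g_{\ell-1}}\big)\quad(\ell\ge1).
\end{equation}
Thus $S\le\sqrt{V_*}+2\sqrt2\,\sigma\sum_k\norm{\g_k}$. By Minkowski's inequality, Markov's inequality, and \eqref{eq:sums},
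\begin{align}
  \Exp{S^2}^{1/2}&\le\sqrt{V_*}+2\sqrt2\,\sigma\sum_{k\ge0}\sqrt{G_k}\le B,\label{eq:S}\\
  \Exp{k^*}&\le\sum_{k\ge0}\Prob{\norm{\g_k}^2\ge\tol}\le N(\tol).\label{eq:k}
\end{align}
For $k<k^*$ we have $\lambda_k\le S/(\epsilon^2\tol)$, so \eqref{eq:cost} yields $\Cost_{k^*-1}\le S^2/(\epsilon^2\tol)+2\Mmin k^*$. Taking expectations gives \eqref{eq:main}.
\end{proof}

\begin{rmk}[Comparison with the original statement]
The bound in \cite[Corollary~5]{mice} is exactly \eqref{eq:main} with $\mu\delta_0$ replaced by $L\delta_0$ in both places in \eqref{eq:constants}. As $\mu\le L$, Theorem~\ref{thm:main} implies it, and our coefficient of $\sigma^2$ is smaller by the factor $\kappa$. We have used neither convexity nor the requirement that the final sample sizes exceed $\Mmin$. In both bounds, the term of highest order in $\kappa$ depends on $\epsilon$ through $\epsilon^{-2}(1-\epsilon^2)^{-2}$. This is smallest at $\epsilon=\sqrt{1/3}$, the value found in \cite{mice}.
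\end{rmk}

The bounds \eqref{eq:S} and \eqref{eq:k} do not depend on the form of the estimator, and hold for any iteration \eqref{eq:sgd} satisfying \eqref{eq:ec}. In particular, we recover the companion result \cite[Corollary~6]{mice} for \texttt{SGD-A}. That method averages $M_k=\max\{\Mmin,\lceil W_k/(\epsilon^2\norm{\g_k}^2)\rceil\}$ fresh gradients at $\x_k$, where $W_k$ is the trace of the covariance of one such gradient.

\begin{cor}[Expected gradient sampling cost of \texttt{SGD-A}]
Under Assumptions~\ref{as:smooth}--\ref{as:var},
\[
  \mathbb{E}\Big[\sum_{k<k^*}M_k\Big]
  \le\Big(\Mmin+\frac{2\sigma^2}{\epsilon^2}+\frac{2V_*}{\epsilon^2\,\tol}\Big)N(\tol).
\]
\end{cor}

\begin{proof}
Given $\x_k$, the mean squared error is $W_k/M_k\le\epsilon^2\norm{\g_k}^2$, so \eqref{eq:ec} holds. As in \eqref{eq:var}, $W_k\le2\sigma^2\norm{\g_k}^2+2V_*$. Hence the first factor bounds $M_k$ for $k<k^*$, and \eqref{eq:k} applies.
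\end{proof}

\section{\texttt{MICE} estimator mean squared error}\label{sec:error}

The rule \eqref{eq:sizes}--\eqref{eq:path} guarantees $\sum_\ell V_\ell/M_{\ell,k}\le\epsilon^2\norm{\g_k}^2$. Condition \eqref{eq:ec} would therefore follow from the identity
\begin{equation}\label{eq:mse}
  \Exp{\norm{\vv_k-\g_k}^2}=\mathbb{E}\Big[\sum_{\ell=0}^k\frac{V_\ell}{M_{\ell,k}}\Big],
\end{equation}
which is stated in \cite[Lemma~2]{mice}. Under \eqref{eq:path}, however, $M_{\ell,k}$ depends through $\x_k$ on the very samples being averaged, and \eqref{eq:mse} can fail.

\subsection{A run that never stops}\label{sec:example}

\begin{prop}[The error condition cannot be dropped]
There is a strongly convex problem satisfying Assumptions~\ref{as:smooth}--\ref{as:var} on which \texttt{SGD-MICE} with \eqref{eq:sizes}--\eqref{eq:path} violates \eqref{eq:ec} and \eqref{eq:mse} and has infinite expected cost.
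\end{prop}

\begin{proof}
Let $f(\xi,\theta)=\frac12(\xi-\theta)^2$ on $\mathbb{R}$, with $\theta$ uniform on $\{-1,1\}$. Take $\xi_0=1$, $\epsilon^2=1/3$, $\Mmin=1$, and $\tol=1/2$. Then $L=\mu=\sigma=V_0=1$ and $V_\ell=0$ for $\ell\ge1$. So $\lambda_k=3/\xi_k^2$, and $\xi_{k+1}$ is the mean of the first $M_{0,k}$ samples of level $0$.

We have $M_{0,0}=3$, and with probability $1/4$ these three samples agree. In that case $|\xi_1|=1$, no sample is ever added to level $0$, and $\xi_k=\xi_1$ for all $k\ge1$. Then $k^*=\infty$, while each iteration costs two more gradient evaluations. On the complementary event, $|\xi_1|=1/3$ and $M_{0,1}=27$. Consequently, at $k=1$ the right-hand sides of \eqref{eq:ec} and \eqref{eq:mse} both equal $1/9$, whereas the left-hand side is at least $1/4$.
\end{proof}

Every run of this example that stops does so at $k^*=1$, with the single sample size $3>\Mmin$. The requirement in \cite{mice} on the final sample sizes therefore does not exclude it. The example concerns the idealized method analyzed there, and not the implementation, which estimates the gradient norm and allows restarts.

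\subsection{Sample sizes that control the error}\label{sec:avg}

The difficulty disappears when the scalars $\lambda_k$ are deterministic, even though the sample sizes still adapt to the random variances $V_\ell$. The proof is the martingale argument used for \texttt{SARAH} \cite{sarah}, with the samples revealed one whole level at a time.

\begin{lem}[Mean squared error for deterministic multipliers]\label{lem:mse}
Suppose that $\lambda_0,\dots,\lambda_k$ in \eqref{eq:sizes} are deterministic and that $V_0,\dots,V_k$ are integrable. Then \eqref{eq:mse} holds. If $\lambda_k>0$, both of its sides are at most $\Exp{S_k}/\lambda_k$.
\end{lem}

\begin{proof}
Let $\mathcal{H}_\ell$ be the $\sigma$-algebra generated by $\x_0$ and all $\tht_{j,\alpha}$ with $j<\ell$. The iterates $\x_0,\dots,\x_\ell$ are $\mathcal{H}_\ell$-measurable. So are $V_\ell$ and, because the multipliers are deterministic, $M_{\ell,k}$. Given $\mathcal{H}_\ell$, the $\ell$th term of \eqref{eq:mice} is thus an average of a fixed number of independent copies of $\Delta_\ell(\tht)$. Its conditional mean is $\g_\ell-\g_{\ell-1}$, where $\g_{-1}=0$, and its conditional covariance has trace $V_\ell/M_{\ell,k}$. It is also $\mathcal{H}_{\ell+1}$-measurable. The centered terms are therefore orthogonal martingale differences with sum $\vv_k-\g_k$, which proves \eqref{eq:mse}. Finally, $V_\ell/M_{\ell,k}\le\sqrt{c_\ell V_\ell}/\lambda_k$ by \eqref{eq:sizes}.
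\end{proof}

Accordingly, we take expectations in the numerator and denominator of \eqref{eq:path}, and in the stopping rule:
\begin{equation}\label{eq:avg}
  \lambda_k=\frac{\Exp{S_k}}{\epsilon^2G_k},
  \qquad
  \bar k(\tol)\coloneqq\inf\{k\ge0:G_k<\tol\}.
\end{equation}
This defines $\lambda_k$ recursively, since the law of $(\x_0,\dots,\x_k)$ involves only the earlier multipliers.

\begin{thm}[Unconditional expected gradient sampling cost]\label{thm:avg}
Under Assumptions~\ref{as:smooth}--\ref{as:var}, \texttt{SGD-MICE} with \eqref{eq:sizes} and \eqref{eq:avg} satisfies \eqref{eq:ec}. For $\bar k=\bar k(\tol)$, we have $\bar k\le N(\tol)$ and $\Exp{\Cost_{\bar k-1}}\le R(\tol)$. Moreover, if independent runs of length $\bar k(\tol/2)$ are repeated until one ends at a point with $\norm{\nabla F}^2<\tol$, the expected total cost is at most $4R(\tol)$.
\end{thm}

\begin{proof}
Suppose that \eqref{eq:ec} holds before step $k$. Then $G_0,\dots,G_k$ are finite, as in Proposition~\ref{prp:sums}, and $V_0,\dots,V_k$ are integrable by \eqref{eq:var}. Lemma~\ref{lem:mse} bounds the mean squared error at step $k$ by $\Exp{S_k}/\lambda_k=\epsilon^2G_k$; if $\Exp{S_k}$ or $G_k$ vanishes, the error is zero. So \eqref{eq:ec} holds for all $k$.

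Each $k<\bar k$ contributes $1$ to the second sum in \eqref{eq:sums}, whence $\bar k\le N(\tol)$. By \eqref{eq:S}, $\Exp{S}\le B$, so $\lambda_k\le B/(\epsilon^2\tol)$ for $k<\bar k$. The cost bound now follows from \eqref{eq:cost}.

By Markov's inequality, a run of length $\bar k(\tol/2)$ fails with probability at most $1/2$. The $i$th run is thus needed with probability at most $2^{1-i}$, independently of its own cost. The expected total is at most $2R(\tol/2)\le4R(\tol)$.
\end{proof}

\begin{rmk}[An explicit multiplier]
The exact expectations in \eqref{eq:avg} can be avoided when the constants in \eqref{eq:constants} are known. Let $t=\tol/4$, use the constant multiplier $\lambda_k=B/(\epsilon^2t)$, and let $m=\bar k(t)$ for this run. Suppose that $n<m$ and that \eqref{eq:ec} holds before step $n$. Continuing from $\x_n$ with exact gradients preserves \eqref{eq:ec} and leaves $S_n$ unchanged, so $\Exp{S_n^2}\le B^2$ by \eqref{eq:S}. Lemma~\ref{lem:mse} then bounds the mean squared error at step $n$ by $\epsilon^2t\le\epsilon^2G_n$. Hence \eqref{eq:ec} holds for all $k<m$. Using exact gradients from step $m$ on, we find as above that $m\le N(t)$ and $\Exp{\Cost_{m-1}}\le R(t)$.

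By Markov's inequality, with probability at least $1/2$ both $\norm{\g_m}^2<\tol$ and $\Cost_{m-1}\le4R(t)$. We may therefore run until $k^*$, starting an independent run whenever the cost of the current one would exceed $4R(t)$. The expected total cost is at most $8R(\tol/4)=\mathcal{O}(\tol^{-1})$.
\end{rmk}

\section{Conclusion}

The cost of \texttt{SGD-MICE} is governed by two sums along the optimization path, and the integral comparison \eqref{eq:integral} bounds both. This proves the cost bound of \cite{mice} without a convergence rate, under fewer assumptions and with smaller constants. For the original sampling rule, the relative error condition has to remain a hypothesis. For the averaged rule \eqref{eq:avg}, it follows from the orthogonality of the levels, and the $\mathcal{O}(\tol^{-1})$ bound holds under assumptions on the problem alone.

\end{document}
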